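# Exact minimax rates for average derivatives of conditional quantiles when the conditional density may be discontinuous

Claude

*Autonomous unpublished manuscript*

The consistency theory of quantile regression trees requires the conditional density of the response to be bounded above and below near the quantile, but not to be continuous. We determine how accurately an average derivative of the quantile function, with a known smooth weight of compact support, can be estimated under that condition. If the quantile function lies in a Hölder ball of order $\beta>0$ on the $d$-dimensional cube and the covariate density is bounded above and below, the minimax absolute error has exact order $r_n=(\log n/n)^{\beta/(2\beta+d)}/\log n$. Averaging therefore improves on the usual uniform rate for the function by just one logarithmic factor. If $\beta>d/2$ and the conditional density has a given concave modulus of continuity $\omega$ in the response, the exact order is $n^{-1/2}+r_n\omega(r_n)$. Neither density is assumed to be smooth in the covariates. An example shows that one jump at a known location already forces the slow rate.

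*Keywords:* average derivative; minimax rate; modulus of continuity; non-smooth functional; piecewise polynomial estimates; quantile regression tree

## 1. Introduction

For $0<\alpha<1$, let $g(\mathbf x)$ be the $\alpha$th quantile of a response $Y$ given that a $d$-dimensional covariate $\mathbf X$ equals $\mathbf x$. A weighted average of the gradient of $g$ condenses the effect of the covariates on that part of the response distribution into a few numbers. In single-index and transformation models it also gives the direction of the coefficient vector (Chaudhuri *et al*. 1997).

Chaudhuri and Loh (2002) estimate $g$ by fitting a polynomial quantile regression in each terminal node of a tree. Under conditions on the partition, they prove that the fit and its derivatives are uniformly consistent, and they name average slopes and average Hessians among the uses of the derivative estimates. Apart from smoothness of $g$, their only assumption on the response, their Condition 4, is that its conditional density is bounded above and below near $g(\mathbf x)$. How well can such averages be estimated under this assumption?

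There is a reason to expect difficulty. When a density jumps at a quantile, the limiting distribution of the sample quantile is not centred – see Knight (1998). The fit in a node can then have a bias as large as its standard deviation, and averaging over nodes does not remove a bias. We show that no estimator overcomes this obstacle by more than a logarithmic factor, and we find the factor. We then determine how the rate improves with the modulus of continuity of the density.

Root-$n$ estimators of average quantile derivatives were constructed by Chaudhuri *et al*. (1997) and Lee (2022), and series estimators were studied by Belloni *et al*. (2019). These results use a differentiable conditional density. The debiased estimators of Chernozhukov *et al*. (2021) require a quadratic remainder and a rate of convergence for an estimated weight, which involves the reciprocals of both densities. Jin and Syrgkanis (2025) proved such estimators optimal, for quantile derivatives among other functionals, in models specified through the errors of preliminary estimates. None of this work gives the minimax rate when the density may be discontinuous.

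The closest methods come from the estimation of the $L_1$ norm of a signal. Lepski *et al*. (1999) and Cai and Low (2011) combined unbiased estimation of approximating polynomials with lower bounds from priors with matching moments. We use both ideas. For a univariate signal of smoothness $\beta$, approximation at a single resolution gives the rate $(n\log n)^{-\beta/(2\beta+1)}$. Han *et al*. (2020) proved this rate optimal over Besov balls with a finite integrability index, and left a logarithmic gap for Hölder balls. Our rate is faster, and attaining it involves polynomials whose degrees decrease as the resolution increases. For polynomials of fixed degree, truncation across resolutions goes back to Kerkyacharian and Picard (1996) and Robins *et al*. (2008). Quantile regression adds a difficulty: the quantity that can be estimated without bias is the conditional mean of the residual sign, and this is not a smooth function of $\mathbf x$.

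Section 2 states the conditions and the main results. Section 3 treats a response observed through a kinked schedule. The proofs are in Appendix A, and Appendix B collects the steps of the estimator.

## 2. Description of the problem and minimax rates

Let $(Y_1,\mathbf X_1),\dots,(Y_n,\mathbf X_n)$ be independent copies of $(Y,\mathbf X)$, with $\mathbf X\in[0,1]^d$. Fix $\beta>0$ and put $m=\lceil\beta\rceil-1$. Write $\mathcal H(\beta,L)$ for the functions on the cube whose partial derivatives of orders $0,\dots,m$ are bounded by $L$, and whose derivatives of order $m$ are Hölder continuous with exponent $\beta-m$ and constant $L$. We put $\alpha_0=\min(\alpha,1-\alpha)$ and fix $L\geqslant 8/\alpha_0$, which leaves room for the distributions used in the lower bounds.

The parameter is
$$\theta=\int a(\mathbf x)g(\mathbf x)\,d\mathbf x,$$
where $a$ is known, bounded and not zero almost everywhere. This covers average derivatives. If $w\neq0$ is smooth with compact support in the open cube, and $\mathbf u$ is a multi-index of order $[\mathbf u]\leqslant m$, then $\int wD^{\mathbf u}g=\theta$ for $a=(-1)^{[\mathbf u]}D^{\mathbf u}w$.

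By a *modulus* we mean a concave non-decreasing function $\omega:(0,\infty)\to(0,1]$ with $\omega(1)=1$. It need not vanish at the origin. Every modulus satisfies
$$\omega(\lambda b)\leqslant\lambda\omega(b)\quad(\lambda\geqslant1),\qquad\omega(b)\geqslant b\quad(b\leqslant1).\tag{1}$$

**Condition A1.** *The covariate has a density $p$ with $1/L\leqslant p\leqslant L$.*

**Condition A2.** *The quantile function $g$ belongs to $\mathcal H(\beta,L)$.*

**Condition A3.** *The response has a conditional density with $1/L\leqslant f(y|\mathbf x)\leqslant L$ whenever $|y-g(\mathbf x)|\leqslant1/L$.*

**Condition A4.** *For distinct $y,y'$ in that interval, $|f(y|\mathbf x)-f(y'|\mathbf x)|\leqslant L\omega(|y-y'|)$.*

Condition A3 is Condition 4 of Chaudhuri and Loh (2002) with explicit constants. It implies Condition A4 when $\omega\equiv1$. Both densities are unknown and need only be measurable in $\mathbf x$, and $Y$ need have no moments.

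Let $\mathcal P(\omega)$ be the class of distributions satisfying the four conditions. Define
$$\mathcal R_n(\omega)=\inf_{\hat\theta}\sup_{\mathcal P(\omega)}E|\hat\theta-\theta|,\qquad\rho_n=\Big(\frac{\log n}{n}\Big)^{\beta/(2\beta+d)},\qquad r_n=\frac{\rho_n}{\log n}.$$
The sequence $\rho_n$ is the usual uniform rate for estimating $g$ (Stone 1982; Chaudhuri 1991). The symbol $\asymp$ means that the ratio of the two sides stays between positive constants for large $n$.

**Theorem 1.** *For every $\beta>0$, the minimax risk under Conditions A1–A3 satisfies $\mathcal R_n(1)\asymp r_n$.*

**Theorem 2.** *(a) If $\beta>d/2$, then for every modulus $\omega$,*
$$\mathcal R_n(\omega)\asymp n^{-1/2}+r_n\,\omega(r_n).\tag{2}$$

*(b) Let $\beta>0$ and $\omega(b)=\min(b,1)^\gamma$ with $0\leqslant\gamma\leqslant1$. If $\gamma<2\beta/d$, then (2) holds. Otherwise $\mathcal R_n(\omega)=n^{-\beta/d+o(1)}$.*

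Theorem 1 shows that, under Conditions A1–A3 alone, no finite order of smoothness of $g$ gives a root-$n$ minimax rate. It also shows that a plain tree is nearly optimal. Let $\tilde g$ be the piecewise polynomial fit on a dyadic tree of suitable depth. Then $\int a\tilde g$ has error $O_P(\rho_n)$ by Proposition 1 below, and no estimator can improve on this order by more than $\log n$. For an average slope, $\int a\tilde g$ counts the jumps of $\tilde g$ between nodes as well as its slopes within them.

When $\beta>d/2$, formula (2) also says how much continuity restores the parametric rate. The minimax risk is $O(n^{-1/2})$ if and only if
$$\omega(b)=O\big(b^{d/(2\beta)}\{\log(1/b)\}^{(\beta+d)/(2\beta)}\big)\quad\text{as }b\to0.$$
Part (b) shows that (2) can fail when $\beta<d/2$.

The main step in Theorem 1 is as follows. After a preliminary fit with error $e(\mathbf x)$, the residual signs provide unbiased information about $B(\mathbf x,e(\mathbf x))$, where $B(\mathbf x,\cdot)$ is an unknown bi-Lipschitz function that may change arbitrarily with $\mathbf x$. The function $B$ can be estimated much more accurately than $e$, because it involves only the few residuals near zero. Within a node, $y\mapsto B(\cdot,y)$ is a Lipschitz curve in a Hilbert space, and so it lies close to the span of a few of its own points. These estimated spans take the place of spaces of polynomials. They approximate badly at some covariate values, but such values are rare enough to cost only a constant factor in the integral.

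All the lower bounds use a uniform covariate distribution, so they also apply to $E\{w(\mathbf X)D^{\mathbf u}g(\mathbf X)\}$. The upper bounds are for a known weight. The theorems concern the full class $\mathcal P(\omega)$, and faster rates may be available in index models or with identically distributed errors.

## 3. Example: A response observed through a kinked schedule

Let $Z$ be income measured from a tax threshold, and suppose that half of the excess over the threshold is taxed. Net income is
$$Y=\tau(Z),\qquad\tau(z)=z-\tfrac12\max(z,0).$$
Even if $Z$ has a smooth positive conditional density, that of $Y$ jumps at zero. Let $\mathcal P_\tau$ consist of the distributions in $\mathcal P(1)$ for which $(Z,\mathbf X)$ satisfies Conditions A1–A4 with the Lipschitz modulus $\omega(b)=\min(b,1)$. In particular, both quantile functions belong to $\mathcal H(\beta,L)$.

**Theorem 3.** *For every $\beta>0$, the minimax absolute error for $\theta$ over $\mathcal P_\tau$ has exact order $r_n$.*

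Take $d=\beta=2$. By Theorem 2, an average slope of the median of gross income can be estimated at rate $n^{-1/2}$. For net income the best rate is $n^{-1/3}(\log n)^{-2/3}$, although each sample determines the other. The reason is that quantiles commute with $\tau$, and $\tau(z)=3z/4-|z|/4$. A linear functional of one quantile function thus contains a weighted integral of the absolute value of the other.

## Appendix A. Proofs of the theorems

Write $\ell=\log n$ and take $n$ large. The positive constants $c$ and $C$ may change from line to line, and do not depend on $n$ or on the distribution. The volume of a cube $t$ is $|t|$. For functions, $\|\cdot\|$ is the $L_2$ norm, and for signed measures it is the total variation norm.

In the upper bounds, a *batch of size $N$* consists of a Poisson number, with mean $N$, of fresh observations. Different batches are independent, and so are the parts of one batch that fall in disjoint cubes. The sizes will total at most $3n/4$, so the sample is exhausted with exponentially small probability. We truncate the final estimate at $\pm L\sup|a|$ and set it to zero if a step cannot be performed. Events of probability $O(1/n)$ can therefore be ignored. Since the loss is convex, the randomization can be averaged out.

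Let $h$ be the power of $1/2$ with $h^\beta\leqslant\rho_n<(2h)^\beta$. Then
$$c\ell\leqslant nh^d\rho_n^2\leqslant\ell.\tag{3}$$
Let $T_j$ be the dyadic partition into cubes of side $2^{-j}h$. The first proposition is of a standard kind – see Chaudhuri (1991) and Cattaneo *et al*. (2024). We prove it to show that no continuity is needed.

**Proposition 1.** *Using a batch of size $n/8$, let $\tilde g$ be the polynomial quantile regression fit of degree $m$ in each cube of $T_0$. Then $\sup|\tilde g-g|\leqslant C\rho_n$ with probability $1-O(1/n)$.*

**Proof.** Let $\Lambda(y)=y\{\alpha-1(y<0)\}$. Fix $t\in T_0$ and a Taylor polynomial $P$ with $|P-g|\leqslant C\rho_n$ on $t$. For a polynomial $\Delta$ of degree at most $m$, put
$$M(\Delta)=\sum_{\mathbf X_i\in t}\big[\Lambda\{Y_i-P(\mathbf X_i)-\Delta(\mathbf X_i)\}-\Lambda\{Y_i-P(\mathbf X_i)\}\big].$$
For $|z|\leqslant1/L$, the conditional mean of $\Lambda(Y-g-z)-\Lambda(Y-g)$ lies between $z^2/(2L)$ and $Lz^2/2$. Suppose that $\sup_t|\Delta|=K\rho_n$, where $K$ is a large constant. Equivalence of norms on polynomials and (3) give $EM(\Delta)\geqslant cK^2\ell$. The summands are bounded by $K\rho_n$, and the variance is at most $CK^2\ell$. By Bernstein's inequality, $M(\Delta)\leqslant2$ has probability at most $\exp(-cK^2\ell)$.

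This sphere of polynomials has a $1/n$-net with at most $n^C$ points, where $C$ does not depend on $K$. Moving to the nearest net point changes $M$ by at most one. For large $K$, with probability $1-O(1/n)$, the function $M$ is therefore positive on the whole sphere for every $t$. It is convex and $M(0)=0$, so its minimizers lie inside the sphere. □

Let $\hat g$ be the function nearest to $\tilde g$ in a fixed finite $\rho_n$-net of $\mathcal H(\beta,L)$ for the uniform norm. We condition on $\hat g$, and may assume that $e=g-\hat g$ satisfies $|e|\leqslant\rho$. Here $\rho=C_0\rho_n$ for a known constant $C_0\geqslant1$. With $\kappa=\min(\beta,1)$,
$$|e(\mathbf x)-e(\mathbf x')|\leqslant C\rho2^{-\kappa j}\quad\text{for }\mathbf x,\mathbf x'\text{ in the same cube of }T_j.\tag{4}$$
For $\beta\leqslant1$ this holds because $e\in\mathcal H(\beta,2L)$. For $\beta>1$, the Taylor polynomial of $e$ at $\mathbf x$ is bounded by $C\rho$ on the cube of $T_0$ containing $\mathbf x$, so that $|\nabla e(\mathbf x)|\leqslant C\rho/h$.

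Put $R=Y-\hat g(\mathbf X)$ and $S=\alpha-1(R\leqslant0)$. For $|y|\leqslant1/(2L)$, define
$$q(\mathbf x,y)=p(\mathbf x)f(\hat g(\mathbf x)+y|\mathbf x),\qquad B(\mathbf x,y)=\int_0^yq(\mathbf x,z)\,dz.$$
Then $L^{-2}\leqslant q\leqslant L^2$, and $q(\mathbf x,\cdot)$ has modulus of continuity at most $L^2\omega$. Moreover,
$$\mu(\mathbf x):=p(\mathbf x)E(S|\mathbf X=\mathbf x)=B(\mathbf x,e(\mathbf x)),\qquad|\mu|\leqslant L^2\rho.\tag{5}$$
Let $J$ be the least integer with $2^{-\kappa J}\leqslant\ell^{-5}$, so that $J=O(\log\ell)$. Let $\mathcal I=[-2L^4\rho,2L^4\rho]$.

**Proposition 2.** *Fix $\eta>0$. From batches of total size at most $n/4$, one can compute integers $j_t\geqslant0$ and signed measures $\nu_t$ on $\mathcal I$, for $t\in T_J$. The $j_t$ depend only on the first of these batches. Conditionally on that batch, outside an event of probability $O(1/n)$, the following hold.*

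*(a) $\sum_t|t|(1+j_t)^4\leqslant C$.*

*(b) $E\|\nu_t\|^2\leqslant n^\eta$, and the families $(\nu_t)_{t\subset s}$, $s\in T_0$, are independent.*

*(c) Let $\Phi(y)=\int_0^y\Phi'$ on $\mathcal I$, where $|\Phi'|\leqslant A\leqslant1$ and $\Phi'$ has modulus of continuity at most $\omega$. Then, for $\mathbf x\in t$,*
$$\Big|E\int\Phi\,d\nu_t-\Phi(e(\mathbf x))\Big|\leqslant C\{(1+j_t)^2r_n\omega(r_n)+A\rho\ell^{-5}\}.$$

**Proof.** *Step 1: estimation of $B$.* Let $\mu_t$ and $B_t(y)$ be the averages of $\mu$ and $B(\cdot,y)$ over $t\in T_J$. A batch of size $n/8$ gives the unbiased non-decreasing estimate
$$\tilde B_t(y)=\frac8{n|t|}\sum_{\mathbf X_i\in t}\{1(R_i\leqslant y)-1(R_i\leqslant0)\}.$$
For $|y|\leqslant\rho$, the sum is, up to sign, a Poisson count with mean at most $Cn|t|\rho$. By (3), $n|t|\rho\geqslant n^c$. Bernstein's inequality on a grid of $O(\ell^5)$ points, together with monotonicity, gives
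$$\max_t\sup_{|y|\leqslant\rho}|\tilde B_t(y)-B_t(y)|\leqslant\rho\ell^{-5}$$
with probability $1-O(1/n)$. We condition on a batch for which this holds.

Consider the functions $y\mapsto\int_0^y\hat q$ on the real line, where $L^{-2}\leqslant\hat q\leqslant L^2$ and $\hat q$ has modulus of continuity at most $L^2\omega$. One of them equals $B_t$ on $[-\rho,\rho]$. From a finite net, choose such a function $\hat B_t$ within $2\rho\ell^{-5}$ of $\tilde B_t$ on that interval. By (4) and (5), if $\mathbf x$ and $t$ lie in the same cube of $T_j$ with $j\leqslant J$, then
$$|\mu_t-\hat B_t(e(\mathbf x))|\leqslant C\rho2^{-\kappa j}.\tag{6}$$

*Step 2: linear approximations to $\mu_t$.* Fix $j<J$ and $s\in T_j$. Consider vectors indexed by the cubes $t\in T_J$ contained in $s$, with inner product the average of the coordinatewise products. Divide $[-\rho,\rho]$ into $k=\lceil2^{\kappa j}\rceil$ equal intervals. Let $H$ be the orthogonal projection onto the span of the vectors $\hat B(y)=(\hat B_t(y))_{t\subset s}$ at the $k+1$ endpoints.

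Write $(Hz)_t=\langle w_{t,j},z\rangle$. Expansion in an orthonormal basis shows that the average of $\|w_{t,j}\|^2$ over $t\subset s$ equals the rank of $H$, which is at most $k+1$. The vector $\Delta(y)=\hat B(y)-H\hat B(y)$ vanishes at every endpoint. By the Cauchy–Schwarz inequality,
$$\sup_{|y|\leqslant\rho}\Delta_t(y)^2\leqslant\frac{2\rho}k\int_{-\rho}^\rho\Delta_t'(y)^2\,dy.$$
Since $\|\Delta'(y)\|\leqslant\|\hat B'(y)\|\leqslant L^2$, the right-hand side has average at most $4L^4\rho^2/k$.

Call $j$ *good for $t$* if
$$\sup_{|y|\leqslant\rho}|\Delta_t(y)|\leqslant\rho2^{-\kappa j/4}\quad\text{and}\quad\|w_{t,j}\|\leqslant2^{3\kappa j/4}.$$
By Markov's inequality, this fails for a proportion at most $C2^{-\kappa j/2}$ of the cubes. Declare $J$ good, with $s=t$ and $w_{t,J}=1$. Let $j_t$ be the least index such that $j_t,\dots,J$ are all good. If $j_t=j+1$, then $j$ is not good, and (a) follows.

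Put $\mu_{t,j}=\langle w_{t,j},(\mu_{t'})_{t'\subset s}\rangle$. Fix $\mathbf x\in s$. By (6), $(\mu_{t'})=\hat B(e(\mathbf x))+z$ with $\max|z_{t'}|\leqslant C\rho2^{-\kappa j}$. For good $j<J$,
$$|\mu_t-\mu_{t,j}|=|\Delta_t(e(\mathbf x))+z_t-\langle w_{t,j},z\rangle|\leqslant C\rho2^{-\kappa j/4},\tag{7}$$
while $\mu_{t,J}=\mu_t$. Regard $w_{t,j}$ as a step function on $s$, and put
$$\phi_{t,j}=|s|^{-1}1(\mathbf X\in s)\,w_{t,j}(\mathbf X)\,S.$$
Then $E\phi_{t,j}=\mu_{t,j}$ by (5), and $E\phi_{t,j}^2\leqslant L2^{(d+2)j}h^{-d}$ for good $j$.

*Step 3: estimation of exponentials.* For $j=0,\dots,J$, take a batch of size $n_j=2^{-j-4}n$, common to all cubes. Fix $t$. For $j=j_t$, put $\psi_j=\phi_{t,j}$ and $\lambda_j=1$. For $j_t<j\leqslant J$, put $\psi_j=\phi_{t,j}-\phi_{t,j-1}$ and $\lambda_j=2^{-\kappa j/4}$. Let $\xi_j=E\psi_j$ and $\sigma_j^2=E\psi_j^2/n_j$. By (3), (5) and (7),
$$\sum_{j=j_t}^J\xi_j=\mu_t,\qquad|\xi_j|\leqslant C\rho\lambda_j,\qquad\sigma_j^2\leqslant C2^{(d+3)j}\rho^2/\ell.\tag{8}$$

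Let $U_{j,k}$ be $n_j^{-k}$ times the sum of the products of $\psi_j$ over all ordered $k$-tuples of distinct observations in batch $j$, with $U_{j,0}=1$. The multivariate Mecke formula (Last and Penrose 2018, Chapter 4) gives $EU_{j,k}=\xi_j^k$. Classifying pairs of tuples by the number $l$ of observations they share, it also gives
$$EU_{j,k}^2=\sum_{l=0}^k\binom kl^2l!\,\sigma_j^{2l}\xi_j^{2(k-l)}\leqslant(\xi_j^2+k\sigma_j^2)^k.\tag{9}$$

For a small constant $\epsilon\in(0,1)$, define
$$D=\frac{\epsilon\ell}{1+j_t},\qquad\delta=\frac\rho D,\qquad k_j=\lceil C_1\lambda_jD+\sqrt\ell\,\rceil.$$
Here $C_1\geqslant1$ is chosen, independently of $\epsilon$, so that $|\xi_j|/\delta\leqslant k_j/6$. For large $n$ we have $\sqrt\ell\leqslant D\leqslant\ell$. With $\iota=\sqrt{-1}$ and $|u|\leqslant1/\delta$, put
$$\mathcal E(u)=\prod_{j=j_t}^J\ \sum_{k=0}^{k_j}\frac{(\iota u)^k}{k!}U_{j,k}.$$
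The factors are independent. By Taylor's theorem, the mean of the $j$th factor is within $(k_j/6)^{k_j+1}/(k_j+1)!\leqslant2^{-\sqrt\ell}$ of $\exp(\iota u\xi_j)$. Hence
$$|E\mathcal E(u)-\exp(\iota u\mu_t)|\leqslant\ell^{-6}.\tag{10}$$

Since $k_j\leqslant C\ell$ and $D\leqslant2^{j/4}k_j$, (8) gives
$$|u|(\xi_j^2+k_j\sigma_j^2)^{1/2}\leqslant A_jk_j,\qquad A_j=C2^{(d+4)j/2}\geqslant1.$$
By (9), the root mean square of the $j$th factor is at most
$$\sum_{k\leqslant k_j}(A_jk_j)^k/k!\leqslant A_j^{k_j}\exp(k_j)\leqslant\exp\{C(1+j)k_j\}.$$
Further,
$$\sum_{j=j_t}^J(1+j)k_j\leqslant C(1+j_t)D+CJ^2\sqrt\ell\leqslant C\epsilon\ell$$
for large $n$, with $C$ independent of $\epsilon$. We fix $\epsilon$ so small that $E|\mathcal E(u)|^2\leqslant n^{\eta/2}$.

*Step 4: the signed measure.* Let $K^*$ be real, even and infinitely differentiable, with support in $[-1,1]$ and $K^*(0)=1$. Its inverse Fourier transform $K$ is even and rapidly decreasing, and has integral one. Put
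$$\hat K(z)=\operatorname{Re}\frac1{2\pi}\int K^*(\delta u)\exp(-\iota uz)\,\mathcal E(u)\,du.$$
Let $\nu_t$ be the image under $\hat B_t^{-1}$ of the measure $\hat K(z)\,dz$ on $|z|\leqslant2L^2\rho$. It is supported in $\mathcal I$. Minkowski's inequality gives $(E\|\nu_t\|^2)^{1/2}\leqslant CDn^{\eta/4}$. Also, $\nu_t$ uses only observations in the cube of $T_0$ that contains $t$. This proves (b).

For (c), let $\Psi=\Phi\circ\hat B_t^{-1}$ on $|z|\leqslant2L^2\rho$. Then $|\Psi|\leqslant CA\rho$, and by (1) the modulus of continuity of $\Psi'$ is at most $C\omega$. By (10),
$$E\hat K(z)=\delta^{-1}K\{(z-\mu_t)/\delta\}+O(\rho^{-1}\ell^{-5}).$$
The range of integration contains $[\mu_t-\rho,\mu_t+\rho]$, and $\int_{|z|>D}|K|=O(\ell^{-5})$. Therefore
$$E\int\Phi\,d\nu_t=\Psi(\mu_t)+\int_0^D\{\Psi(\mu_t+\delta z)+\Psi(\mu_t-\delta z)-2\Psi(\mu_t)\}K(z)\,dz+O(A\rho\ell^{-5}).$$
The expression in braces is bounded in absolute value by $Cz(1+z)\delta\omega(\delta)$, and $\delta\omega(\delta)\leqslant C(1+j_t)^2r_n\omega(r_n)$. Finally, (6) with $j=J$ gives $|\Psi(\mu_t)-\Phi(e(\mathbf x))|\leqslant CA\rho\ell^{-5}$. □

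Proposition 2 will suffice when $\omega(\rho)>\ell^{-3}$. For smoother densities we apply it only to the nonlinear part of $B$, and treat the linear part by weighting the residual signs. Put
$$v_b(\mathbf x)=\frac1{2b}\int_{-b}^bq(\mathbf x,y)\,dy,\qquad v=v_\rho,\qquad\zeta_n=\sup_{r_n\leqslant b\leqslant1}(nb)^{-\beta/d}\omega(b).$$
The ideal weight is $a/v$. We approach it by stochastic gradient steps for the criterion of Chernozhukov *et al*. (2021), moving from fine to coarse partitions while the bandwidth $b$ shrinks. The use of separate samples for separate nuisance estimates follows Newey and Robins (2018).

**Proposition 3.** *Suppose that $\omega(\rho)\leqslant\ell^{-3}$. From batches of total size $o(n)$, one can compute a random function $W$, with mean $\overline W$, such that $E\|W\|^2\leqslant C$ and*
$$\Big|\int(v\overline W-a)e\Big|\leqslant C(n^{-1}+\ell^C\zeta_n).$$
*The restrictions of $W$ to the cubes of a partition $T_{j_-}$, $j_-\geqslant0$, are independent, and these cubes have volume at most $C\ell^7/(n\rho)$.*

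**Proof.** Choose $b^*\geqslant\rho$ with $\omega(b^*)=\ell^{-3}$. By (1), $b^*\leqslant\ell^{-3}$. Write $V_j=2^{-jd}h^d$. Let $j_-$ and $j_+$ be the largest indices for which $\ell^7/(nV_j)$ is at most $\rho$ and $b^*$, respectively. By (3), $0\leqslant j_-\leqslant j_+=O(\ell)$. For $j_-\leqslant j\leqslant j_+$, put
$$b_j=\max\{\rho,\ \ell^7/(nV_j)\},\qquad\epsilon_j=\sup|v_{b_j}-v|.$$
Then $b_j\asymp\ell^7/(nV_j)$ and $b_{j_+}\geqslant2^{-d}b^*$. Also $\epsilon_{j_-}=0$, and $\epsilon_j\leqslant C\omega(b_j)\leqslant C\ell^{-3}$.

Let $\Pi_j$ be the $L_2$ projection onto piecewise polynomials of degree at most $m$ on $T_j$. Its kernel satisfies $\Pi_j(\mathbf x,\mathbf x)\leqslant C/V_j$. Start from $W=0$. For $j=j_+,j_+-1,\dots,j_-$, perform the following update $\lceil\ell^2\rceil$ times, each time with a new batch of size $n/\ell^4$:
$$W\leftarrow W+L^{-2}\Big\{\Pi_ja-\frac{\ell^4}{2nb_j}\sum_i1(|R_i|\leqslant b_j)\,W(\mathbf X_i)\,\Pi_j(\cdot,\mathbf X_i)\Big\}.\tag{11}$$
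There are $O(\ell^3)$ updates. They act separately on the cubes of $T_{j_-}$, which gives the assertion of independence.

Given the past, the new $W$ has mean $W+L^{-2}\Pi_j(a-v_{b_j}W)$. Its expected squared distance from that mean is at most
$$C\ell^4\|W\|^2/(nb_jV_j)\leqslant C\ell^{-3}\|W\|^2.$$
For the equivalent norm $\|z\|_v^2=\int vz^2$, the operator $z\mapsto L^{-2}\Pi_j(vz)$ is self-adjoint with spectrum in $[0,1]$. Indeed, its bilinear form is $L^{-2}\int\Pi_j(vz)\Pi_j(vz')$. Replacing $v_{b_j}$ by $v$ changes the conditional mean by at most $C\ell^{-3}\|W\|$. Each update therefore multiplies $1+E\|W-a/v\|_v^2$ by at most $1+C\ell^{-3}$. Thus $E\|W\|^2\leqslant C$ at every stage.

Now follow the non-random function $z=v\overline W-a$. An update at level $j$ has the form
$$z\leftarrow z-L^{-2}v\Pi_jz+O(\epsilon_j),\tag{12}$$
with the remainder measured in $L_2$. On the range of $\Pi_j$, the operator $z'\mapsto\Pi_j(vz')$ is self-adjoint with spectrum in $[L^{-2},L^2]$. Hence the new value of $\|\Pi_jz\|$ is at most $(1-L^{-4})\|\Pi_jz\|+C\epsilon_j$. At the end of level $j$,
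$$\|\Pi_jz\|\leqslant C(\epsilon_j+n^{-1})\leqslant C\omega(b_j).$$
The spaces are nested, so $\|\Pi_{j-1}z\|\leqslant C\omega(b_j)$ at the start of level $j-1$, and the contraction preserves a bound of this order throughout that level. By (12) and the monotonicity of $b_j$, every update after level $j$ changes $z$ by at most $C\omega(b_j)$. The final $z$ thus satisfies
$$\|z\|\leqslant C,\qquad\|\Pi_{j_-}z\|\leqslant C/n,\qquad\|\Pi_jz\|\leqslant C\ell^3\omega(b_j)\quad(j_-<j\leqslant j_+).$$

Write $e=\Pi_{j_-}e+\sum_{j_-<j\leqslant j_+}(\Pi_j-\Pi_{j-1})e+(e-\Pi_{j_+}e)$. We have $\|e-\Pi_je\|\leqslant CV_j^{\beta/d}$ and $\ell^3\omega(b_{j_+})\geqslant2^{-d}$. Consequently
$$\Big|\int ze\Big|\leqslant\frac Cn+C\ell^3\sum_{j=j_-}^{j_+}\omega(b_j)V_j^{\beta/d}\leqslant\frac Cn+C\ell^{4+7\beta/d}\zeta_n.\qquad\square$$

**Proposition 4.** *For every $\beta>0$ and every modulus, $\mathcal R_n(\omega)\leqslant C\{n^{-1/2}+r_n\omega(r_n)+\ell^C\zeta_n\}$.*

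**Proof.** Fix $\eta>0$ so small that $h^d$ and $\rho$ are $O(n^{-2\eta})$. Condition as in Proposition 2, and write $\nu_{\mathbf x}=\nu_t$ for $\mathbf x\in t$. By (1), $\omega(\rho)\leqslant C\ell\omega(r_n)$.

Suppose first that $\omega(\rho)>\ell^{-3}$, so that $\rho\ell^{-5}\leqslant Cr_n\omega(r_n)$. Take
$$\hat\theta=\int a(\mathbf x)\Big\{\hat g(\mathbf x)+\int y\,d\nu_{\mathbf x}(y)\Big\}d\mathbf x.\tag{13}$$
Parts (a) and (c) of Proposition 2, with $\Phi(y)=y$, bound the bias by $Cr_n\omega(r_n)$. Part (b) bounds the variance by $Ch^d\rho^2n^\eta=o(\rho^2\ell^{-10})$.

Suppose next that $\omega(\rho)\leqslant\ell^{-3}$. For $y\in\mathcal I$, put
$$G(R,y)=1(R\leqslant y)-1(R\leqslant0)-\frac y{2\rho}1(|R|\leqslant\rho),\qquad N(\mathbf x,y)=B(\mathbf x,y)-v(\mathbf x)y.$$
Then $p(\mathbf x)E\{G(R,y)|\mathbf X=\mathbf x\}=N(\mathbf x,y)$ and $|G(R,y)|\leqslant C1(R\in\mathcal I)$. With a last batch of size $n/8$, take
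$$\hat\theta=\int a\hat g+\frac8n\sum_iW(\mathbf X_i)\Big\{S_i-\int G(R_i,y)\,d\nu_{\mathbf X_i}(y)\Big\}.\tag{14}$$
Let $\hat N(\mathbf x)=\int N(\mathbf x,y)\,d\nu_{\mathbf x}(y)$. Given $W$ and the measures, the second term of (14) has mean $\int W(\mu-\hat N)$ and variance at most $Cn^{-1}\int W^2(1+\rho\|\nu_{\mathbf x}\|^2)$. Since $W$ is independent of the measures, this variance has expectation $O(1/n)$.

On $\mathcal I$ we have $|\partial N/\partial y|\leqslant C\omega(\rho)$, and so $|N|\leqslant C\rho\omega(\rho)$. Independence over the cubes of $T_{j_-}$ and $T_0$, respectively, and the Cauchy–Schwarz inequality within each cube give
$$\operatorname{var}\int W\mu\leqslant C\rho^2\frac{\ell^7}{n\rho}=o(n^{-1}),\qquad\operatorname{var}\int W\hat N\leqslant Ch^d\rho^2\omega(\rho)^2n^\eta=o\{r_n^2\omega(r_n)^2\}.$$
By (5), $\mu(\mathbf x)=v(\mathbf x)e(\mathbf x)+N(\mathbf x,e(\mathbf x))$. Hence
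$$E\hat\theta-\theta=\int(v\overline W-a)e+\int\overline W(\mathbf x)\{N(\mathbf x,e(\mathbf x))-E\hat N(\mathbf x)\}\,d\mathbf x.$$
Proposition 3 bounds the first integral. For the second, apply Proposition 2(c) to $\Phi=L^{-2}N(\mathbf x,\cdot)$, with $A=\omega\{(2L^4+1)\rho\}\leqslant C\ell\omega(r_n)$. The Cauchy–Schwarz inequality and Proposition 2(a) then give the bound $Cr_n\omega(r_n)$. □

For the lower bounds we use two fuzzy hypotheses (Tsybakov 2009, Section 2.7.4) in the following form. Suppose that two priors on a class give sample distributions at total variation distance at most $1/2$. Suppose also that the prior means of $\theta$ differ by $\Delta$, and that both prior standard deviations are at most $\Delta/16$. Then the minimax risk is at least $c\Delta$. This follows from Chebyshev's inequality on comparing an estimate with the midpoint of the two means.

From now on $\mathbf X$ is uniform. Let $f_0$ be the uniform density on $[-\alpha,1-\alpha]$, and put
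$$f_1(z)=(2/\alpha_0)\operatorname{sgn}(z)\,1(\alpha_0/2<|z|\leqslant\alpha_0).$$
For small $|u|$, the density $f_0+uf_1$ equals one on $[-\alpha_0/2,\alpha_0/2]$ and has $\alpha$th quantile $u$.

Fix a non-zero infinitely differentiable $\varphi$, with $0\leqslant\varphi\leqslant1$ and compact support in the open unit cube. Let $\varphi_t$ be its rescaling to a cube $t$. For a partition into cubes of side $h'$ and for $k=1,2$, the function $\sum_tu_t\varphi_t^k$ belongs to $\mathcal H(\beta,L/2)$ whenever $\max|u_t|\leqslant ch'^\beta$. The cubewise averages of $a$ converge to $a$ in $L_1$, and so, as $h'\to0$,
$$\sum_t\Big|\int a\varphi_t^k\Big|\to\int|a|\int\varphi^k>0.\tag{15}$$

**Proposition 5.** *For $\mathbf x\in t\in T_0$, let $Z$ have conditional density $f_0+u_t\varphi_t(\mathbf x)f_1$. Consider two priors under which the $u_t$ are independent and lie in $[-\rho_n,\rho_n]$. Suppose that each $u_t$ has the same moments of orders below $k_n=\lceil C_2\ell\rceil$ under both, where $C_2$ is a sufficiently large constant. Then the two distributions of $(Z_i,\mathbf X_i)_{i\leqslant n}$ are within total variation distance $1/n$.*

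**Proof.** Condition on the covariates. Both mixtures are then products over the cubes. In a cube with $N_t$ observations, the mixture density relative to the product of copies of $f_0$ is the prior mean of $\prod_i\{1+u_t\varphi_t(\mathbf X_i)f_1(Z_i)\}$. Under $f_0$, the variables $f_1(Z_i)$ are independent, centred and bounded by $2/\alpha_0$. Products over different subsets are therefore orthogonal. The squared $L_2$ distance between the two mixture densities is at most
$$4\sum_{k\geqslant k_n}\binom{N_t}k(2\rho_n/\alpha_0)^{2k}.$$
We have $E\binom{N_t}k\leqslant(nh^d)^k/k!$. By (3), the display has expectation at most $4\sum_{k\geqslant k_n}(4\ell/\alpha_0^2)^k/k!$, which is at most $n^{-4}$ for large $C_2$. Take square roots and add over the $h^{-d}\leqslant n$ cubes. □

**Proposition 6.** *For every $\beta>0$ and every modulus,*
$$\mathcal R_n(\omega)\geqslant c\{n^{-1/2}+r_n\omega(r_n)\}\qquad\text{and}\qquad\mathcal R_n(\omega)\geqslant n^{-\beta/d-o(1)}.$$

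**Proof.** Choose a smooth $g_0$ with $\int ag_0\neq0$. The conditional densities $f_0\pm cn^{-1/2}g_0(\mathbf x)f_1$ have chi-square divergence $O(c^2/n)$ from $f_0$. For small $c$ they give the lower bound of order $n^{-1/2}$.

Next let $\delta=c_1\rho_n/k_n\asymp r_n$, with $c_1$ small. Let $\pi_+$ and $\pi_-$ be the distributions of $\pi\delta M$, where $M$ is binomial with parameters $k_n$ and $1/2$, conditioned to be even and odd, respectively. Their moments of orders below $k_n$ agree, because
$$\sum_{j=0}^k(-1)^j\binom kjj^l=0\qquad(0\leqslant l<k).\tag{16}$$
In particular, both have variance $\pi^2\delta^2k_n/4$. Under $\pi_\pm$ we have $\cos(u/\delta)=\pm1$.

Generate $Z$ as in Proposition 5 and put $Y=Q_{\mathbf X}(Z)$, where
$$Q_{\mathbf x}(z)=z+\tfrac12\delta\omega(\delta)\varphi_t(\mathbf x)^2\cos\Big\{\frac z{\delta\varphi_t(\mathbf x)}\Big\}\qquad(\mathbf x\in t),$$
and $Q_{\mathbf x}(z)=z$ if $\varphi_t(\mathbf x)=0$. This transformation does not involve the $u_t$. It satisfies $1/2\leqslant Q_{\mathbf x}'\leqslant3/2$ and, by (1),
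$$|Q_{\mathbf x}'(z)-Q_{\mathbf x}'(z')|\leqslant\tfrac12\omega(\delta)\min(2,|z-z'|/\delta)\leqslant\omega(|z-z'|).$$
The conditional quantile of $Y$ on $t$ is
$$g=u_t\varphi_t+\tfrac12\delta\omega(\delta)\cos(u_t/\delta)\varphi_t^2.$$
It belongs to $\mathcal H(\beta,L)$ if $c_1$ is small. Within $1/L$ of $g(\mathbf x)$, the density of $Y$ is $1/Q_{\mathbf x}'(Q_{\mathbf x}^{-1}(y))$. This lies in $[2/3,2]$ and has modulus of continuity at most $8\omega$. All these distributions therefore belong to $\mathcal P(\omega)$.

In the first prior, give $u_t$ the distribution $\pi_+$ or $\pi_-$ according to the sign of $\int a\varphi_t^2$. In the second, make the opposite choice. By (15), the means of $\theta$ differ by at least $cr_n\omega(r_n)$. By (3), its standard deviations are at most $C\delta(k_nh^d)^{1/2}\leqslant Cn^{-1/2}$. If $r_n\omega(r_n)$ exceeds a large multiple of $n^{-1/2}$, Proposition 5 gives $\mathcal R_n(\omega)\geqslant cr_n\omega(r_n)$. Otherwise this follows from the parametric bound.

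For the last assertion, fix an integer $k\geqslant2$ and take a dyadic partition into cubes of volume $V\asymp n^{-1-3/k}$. Let $\chi$ be smooth, supported in $[-\alpha_0/2,\alpha_0/2]$ and equal to one near zero, with integral zero over each half-line. Let the $M_t$ be independent and binomial with parameters $k$ and $1/2$. On $t$, use the conditional density
$$f_0+u_t\varphi_t(\mathbf x)f_1+\lambda M_t\chi,\qquad\lambda=c/k,\qquad u_t=\pm cV^{\beta/d}(-1)^{M_t}\operatorname{sgn}\int a\varphi_t.$$
The two choices of the overall sign define the two priors. For small $c$, these distributions lie in $\mathcal P(\omega)$ by (1), and $g=u_t\varphi_t/(1+\lambda M_t)$ on $t$.

If $t$ contains fewer than $k$ observations, its likelihood factor is a polynomial in $u_t$ and $M_t$ of degree below $k$ in $M_t$. By (16), the terms with odd powers of $u_t$ have prior mean zero. The other terms do not depend on the sign. The mixture densities thus coincide unless some cube contains at least $k$ observations, an event of probability at most $V^{-1}(nV)^k\to0$. On the other hand,
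$$E\frac{(-1)^{M_t}}{1+\lambda M_t}=\frac{2^{-k}k!\lambda^k}{\prod_{j=1}^k(1+\lambda j)}>0.$$
By (15), the means of $\theta$ differ by at least $c(k)V^{\beta/d}$, while its standard deviations are $O(V^{\beta/d+1/2})$. Hence $\mathcal R_n(\omega)\geqslant c(k)n^{-(1+3/k)\beta/d}$ for every fixed $k$ and all large $n$. □

**Proof of Theorems 1 and 2.** By Propositions 4 and 6, (2) holds whenever $\zeta_n\leqslant n^{-c}r_n\omega(r_n)$. Put $\sigma=\beta/d$, and note that $n^{-\sigma}\leqslant\ell^Cr_n^{1+2\sigma}$.

Suppose that $\sigma>1/2$, and let $\lambda=\min(\sigma,1)$. For $r_n\leqslant b\leqslant1$, (1) gives $\omega(b)\leqslant\omega(b)^\lambda\leqslant\{\omega(r_n)b/r_n\}^\lambda$. Using also $\omega(r_n)\geqslant r_n$, we obtain
$$\zeta_n\leqslant(nr_n)^{-\sigma}\omega(r_n)^\lambda\leqslant\ell^Cr_n^{\sigma+\lambda-1}\,r_n\omega(r_n).$$
Since $\sigma+\lambda>1$, this proves Theorem 2(a).

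For a power modulus, the supremum defining $\zeta_n$ is attained at an endpoint, so that
$$\zeta_n\leqslant\ell^C(r_n^{1+\gamma+\sigma}+r_n^{1+2\sigma}).$$
This gives (2) when $\gamma<2\sigma$. When $\gamma\geqslant2\sigma$, we have $\sigma\leqslant1/2$, and every term in Proposition 4 is at most $n^{-\sigma+o(1)}$. Proposition 6 gives the matching lower bound. This proves Theorem 2(b). Theorem 1 is the case $\gamma=0$, since $n^{-1/2}=o(r_n)$. □

**Proof of Theorem 3.** The upper bound follows from Theorem 1. For the lower bound we use the following consequence of Bernstein's theorem on polynomial approximation of $|u|$ (Lepski *et al*. 1999; Cai and Low 2011, Lemma 1). For every even $k$, there are two distributions on $[-1,1]$ whose moments agree up to order $k$ and whose means of $|u|$ differ by at least $c/k$. Take the even $k$ in $\{k_n,k_n+1\}$, and scale both distributions by a small multiple of $\rho_n$.

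Generate $Z$ as in Proposition 5 and put $Y=\tau(Z)$. On $t$, the quantile functions of $Z$ and $Y$ are $u_t\varphi_t$ and $\tau(u_t)\varphi_t$. Within $1/L$ of the respective quantiles, the density of $Z$ equals one and that of $Y$ takes the values one and two. These distributions therefore belong to $\mathcal P_\tau$. Assign the two laws of $u_t$ according to the sign of $\int a\varphi_t$, in opposite ways for the two priors. By (15), the means of $\theta$ differ by at least $c\rho_n/k\geqslant cr_n$. Its standard deviations are $O(\rho_nh^{d/2})=o(r_n)$. Proposition 5 completes the proof. □

## Appendix B. Algorithmic details

The estimator attaining the upper bounds consists of the following steps. Each step that draws on the data uses its own batches.

1. Fit a polynomial quantile regression in each node of $T_0$, and replace the fit by a nearby smooth function $\hat g$.
2. From the residuals near zero, estimate $B_t$ in each node of the deeper tree $T_J$.
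3. In each ancestor of these nodes, up to $T_0$, project onto the span of a few points of the estimated curve $\hat B$. Record the level $j_t$ from which the projections are accurate at $t$.
4. Form the statistics $U_{j,k}$ from the residual signs, and from them the measures $\nu_t$.
5. If $\omega(\rho)>\ell^{-3}$, use (13). Otherwise compute $W$ by (11) and use (14). Truncate the result at $\pm L\sup|a|$.

The construction requires $\beta$, $L$ and $\omega$ to be known, and its partitions are dyadic and chosen in advance. It serves to identify the attainable rate. We make no claim about adaptation, computational cost or performance at moderate sample sizes.
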